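# Lower Bounds on the Taper Range for Two-Taper Estimation of a Spatial Variance

Claude

*Autonomous unpublished manuscript*

The two-taper approximation to the Gaussian likelihood gives an unbiased estimating equation at every taper range, which invites the use of very short ranges. This article asks how short the range can be when the variance of a mean-0 stationary field is estimated from noise-free data, with the correlation function held fixed. Our main inequality covers every continuous correlation function, continuous stationary taper, and finite design. It shows that the estimator is close to the sample mean square whenever the range is small relative to the radius of analyticity of the correlation function at the resolution of the design. For well-separated designs in a bounded region and spectral densities with regular tails, this identifies a critical range. Below a small multiple of that range no taper is consistent, whereas Wendland tapers of growing degree are consistent when the multiple diverges. On the line, divergence is also necessary. For the squared exponential correlation, no tapers of bounded range are consistent on any designs in a bounded region. Among radially nonincreasing spectral densities, tapers of arbitrarily short range can achieve arbitrarily small variance on a bounded region exactly when the correlation function is not analytic.

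KEY WORDS: Analytic correlation function; Convolution root; Covariance tapering; Fixed domain asymptotics; Inconsistency.

## 1. INTRODUCTION

This article concerns the limits of covariance tapering as a tool for estimation. Tapering makes a covariance matrix sparse by multiplying its entries by those of a compactly supported correlation function (Furrer, Genton, and Nychka 2006). Kaufman, Schervish, and Nychka (2008), hereafter KSN, proposed tapering the sample covariance matrix as well as the model covariance matrix. The resulting two-taper estimating equation is unbiased however short the taper, and it performed well in their simulations under severe tapering.

For a known correlation function, KSN proved consistency of the two-taper variance estimator under conditions on the eigenvalues of a matrix $W$. They bounded these eigenvalues by the condition number of the correlation matrix. That bound did not reach fixed domain sampling in their example, and they asked whether simpler conditions could be found. We ask when their conditions can be met at all, given complete freedom to choose the shape of the taper for the field, the design, and the sample size.

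Most later theory gives sufficient conditions. Under increasing domain asymptotics, a fixed range is enough for consistency of the two-taper estimator (Shaby and Ruppert 2012; see also Furrer, Bachoc, and Du 2016). Under fixed domain asymptotics, Du, Zhang, and Mandrekar (2009) and Wang and Loh (2011) studied the one-taper estimator for the Matérn model, the latter allowing the range to shrink. We know of two closely related negative findings. Stein (2013) showed numerically that tapering often estimates parameters less well than splitting the data into independent blocks. Bachoc, Bevilacqua, and Velandia (2019) proved fixed domain inconsistency for a pairwise likelihood estimator of the variance. We are not aware of published work that determines the range needed for consistency of the two-taper estimator over all taper shapes.

The difficulty is that a taper may have a very irregular spectral density, and an arbitrary design has no Toeplitz structure. We therefore use no property of the taper's spectrum beyond what follows from compact support. After whitening by a tapered covariance matrix, the spatial coordinates become commuting matrices. Compact support forces these matrices to be nearly symmetric, and this in turn forces the estimator to be nearly the sample mean square.

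Section 2 sets out the notation. Section 3 gives the lower bounds, together with a construction that matches their order for well-separated designs and regular spectral tails. Section 4 describes what remains open.

## 2. THE TWO-TAPER ESTIMATOR OF THE VARIANCE

Consider a mean-0 Gaussian field on $\mathbb R^d$ with covariance $\sigma^2C(s-t)$, where
$$C(x)=\int e^{i\omega'x}\,\mu(d\omega)$$
is a continuous correlation function. Let $Z$ be the vector of its values on a design $S=\{s_1,\dots,s_n\}$ of distinct points, and let $\Gamma_{ij}=C(s_i-s_j)$. The design is *$q$-separated* if its points are at least $q$ apart. Every design is 0-separated.

A *taper of range $\gamma$* is a continuous correlation function $\phi$ on $\mathbb R^d$ that vanishes for $\|x\|\ge\gamma$. It need not be isotropic. Write $T_{ij}=\phi(s_i-s_j)$, and let $\circ$ denote the entrywise product. Maximizing the two-taper criterion over $\sigma^2$ gives
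$$\hat\sigma^2=\frac1n\operatorname{tr}\{(\Gamma\circ T)^{-1}(ZZ'\circ T)\}=\frac1nZ'AZ,\qquad A=(\Gamma\circ T)^{-1}\circ T. \tag{1}$$
When $T=I$, this is the sample mean square $\bar\sigma^2=Z'Z/n$, which ignores the correlation altogether.

The matrix $W=A\Gamma$ has nonnegative eigenvalues $\lambda_i$ that sum to $n$, and $\hat\sigma^2=\sigma^2n^{-1}\sum\lambda_i\zeta_i^2$ for independent standard normal variables $\zeta_i$. Thus $\hat\sigma^2$ is unbiased, and for a standard normal $\zeta$,
$$\hat\sigma^2\ge\sigma^2\frac{\lambda_{\max}(W)}{n}\zeta^2,\qquad \operatorname{var}(\hat\sigma^2)\le2\sigma^4\frac{\lambda_{\max}(W)}n. \tag{2}$$
Consistency, by which we mean convergence in probability, is therefore equivalent to $\lambda_{\max}(W)=o(n)$. Theorem 3 of KSN gives almost sure convergence when $\lambda_{\max}(W)=o(n/\log n)$.

We compare the taper range with the length
$$a_C(q)=\sup\Big\{a\ge0:\int\exp\big(a\min\{\|\omega\|,1/q\}\big)\,\mu(d\omega)\le2\Big\}, \tag{3}$$
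where $1/0=\infty$. We have $a_C(0)>0$ exactly when $\mu$ has an exponential moment, that is, when $C$ is real analytic (Lukacs 1970, chap. 7). For $q>0$, frequencies are capped at about the highest one that the design can resolve. We think of $a_C(q)$ as a radius of analyticity at resolution $q$.

## 3. BOUNDS AND ASYMPTOTIC RESULTS

Throughout this section, $D\subset\mathbb R^d$ is a fixed bounded set and $\gamma_0<\infty$ is a fixed bound on the taper range. Appendix A lists the standard facts that we use, and Appendix B contains the proofs.

### 3.1 Lower Bounds for Arbitrary Tapers

Our first result needs neither a bounded region nor a large sample.

**Theorem 1.** There is a constant $c_d$, depending only on $d$, such that for every continuous correlation function $C$, every $q\ge0$, every finite $q$-separated design in $\mathbb R^d$, and every taper of range $\gamma$,
$$E|\hat\sigma^2-\bar\sigma^2|\le c_d\,\sigma^2\,\frac{\gamma}{a_C(q)}. \tag{4}$$

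If $C$ is analytic, we may take $q=0$. Any sequence of tapers with $\gamma_n\to0$, however slowly, is then asymptotically equivalent to ignoring the correlation. This holds no matter how many observations lie within the taper range.

The next theorem gives inconsistency directly, and in two of its cases the range need not be small. It also allows the correlation function to be misspecified or estimated. Write $\hat\sigma^2(\tilde C)$ for (1) computed with a working correlation function $\tilde C$, whose spectral measure is $\tilde\mu$. The data still have covariance $\sigma^2C$.

**Theorem 2.** There is a constant $\theta_d>0$, depending only on $d$, with the following property. Let $\mathcal C$ be a family of continuous correlation functions, let $S\subset D$ be $q$-separated, and let the taper have range $\gamma\le\gamma_0$. Suppose that one of the following conditions holds:

(a) $\gamma\le\theta_d\,a_{\tilde C}(q)$ for all $\tilde C\in\mathcal C$.

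(b) $d=1$, and for some $\theta<\infty$, $\gamma\le\theta\,a_{\tilde C}(q)$ for all $\tilde C\in\mathcal C$.

(c) $\sup_{\tilde C\in\mathcal C}\int e^{t\|\omega\|}\tilde\mu(d\omega)<\infty$ for all $t>0$.

Then there is a standard normal variable $\zeta$ such that
$$\hat\sigma^2(\tilde C)\ge c\,\sigma^2\zeta^2\quad\text{simultaneously for all }\tilde C\in\mathcal C. \tag{5}$$
The constant $c>0$ depends only on $D$, $\gamma_0$, and $C$, together with $\theta$ in case (b) and $\mathcal C$ in case (c).

Because $\zeta^2$ is unbounded, estimators satisfying (5) with a common $c$ cannot converge in probability to any constant. Take $\mathcal C=\{C\}$ and $q=0$. If $C$ is entire, or if $d=1$ and $C$ is analytic, then the estimator is inconsistent for every sequence of designs in $D$ and every sequence of tapers of bounded range. The conditions of theorem 3 of KSN can then never be met. The robust information for $\sigma^2$ used in their section 4, which equals $1/\operatorname{var}(\hat\sigma^2)$, stays bounded.

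Case (c) includes the squared exponential family $\exp(-\|x\|^2/\rho^2)$ with $\rho\ge\rho_0>0$. A joint maximizer of the two-taper criterion over $\sigma^2>0$ and $\rho\ge\rho_0$ estimates $\sigma^2$ by one of the values $\hat\sigma^2(\tilde C)$, so it too is inconsistent. The failure is not due to a lack of information in the data. For suitably dense designs and a compact parameter set, maximum likelihood is consistent for both parameters even when measurement error is added (Qaqish, Banerjee, and Li 2026).

### 3.2 Wendland Tapers of Growing Degree

We now turn to upper bounds. The following lemma shows that a taper works well if its matrix is close to one of low rank.

**Lemma 1.** Let $\Gamma$ and $T$ be $n\times n$ correlation matrices, with $\Gamma$ nonsingular, and let $t_1\ge\dots\ge t_n$ be the eigenvalues of $T$. For every integer $r\ge0$,
$$\lambda_{\max}(W)\le r+\frac{\sum_{i>r}t_i}{\lambda_{\min}(\Gamma)}.$$

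We apply this to the functions $\phi_{d,k}$ of Wendland (1995), normalized to equal 1 at the origin. These are the tapers used by KSN, but we let $k$ increase with $n$. Imitating analyticity by cutoff functions of increasing order is a familiar device in partial differential equations (Hörmander 1990, secs. 1.4 and 8.4).

**Theorem 3.** Let $S\subset D$, let $\Gamma$ be nonsingular, and let $k$ be a positive even integer with
$$k\ge\log\{n/\lambda_{\min}(\Gamma)\}.$$
For the taper $\phi_{d,k}(\|x\|/\gamma)$ with $\gamma\le\gamma_0$,
$$\lambda_{\max}(W)\le c\,(k/\gamma)^d,\qquad\operatorname{var}(\hat\sigma^2)\le2c\,\sigma^4\,\frac{k^d}{n\gamma^d},$$
where $c$ depends only on $D$ and $\gamma_0$.

For the smallest admissible $k$, this replaces the condition number in lemma 1 of KSN by a bound that is polylogarithmic in $n/\lambda_{\min}(\Gamma)$.

### 3.3 The Critical Range

The upper and lower bounds have the same order under a regularity condition on the spectral tail. Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(r)\ge\log r$ and $\psi(r)/r$ nonincreasing. We say that $C$ has *tail $\psi$* if $\mu$ has a density $f$ that is bounded away from 0 on bounded sets and satisfies
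$$e^{-c_2\psi(\|\omega\|)}\le\|\omega\|^df(\omega)\le e^{-c_1\psi(\|\omega\|)} \tag{6}$$
for some $c_1,c_2>0$ and all large $\|\omega\|$.

**Corollary 1.** Let $C$ have tail $\psi$. Let $S_n\subset D$ have $n$ points and be $q_0n^{-1/d}$-separated, where $q_0>0$ is fixed. Let $\gamma_n\le\gamma_0$, and define
$$\gamma_n^*=\psi(n^{1/d})/n^{1/d}.$$

(a) If $\gamma_n/\gamma_n^*\to0$, then $E|\hat\sigma^2_n-\bar\sigma_n^2|\to0$ for all tapers of ranges $\gamma_n$.

(b) There is $\theta_0>0$, depending only on $C$ and $q_0$, such that if $\liminf\gamma_n/\gamma_n^*<\theta_0$, then $\hat\sigma_n^2$ is inconsistent for all tapers of ranges $\gamma_n$. When $d=1$, we may take $\theta_0=\infty$.

(c) There are integers $k_n=O\{\psi(n^{1/d})\}$ for which the tapers $\phi_{d,k_n}(\|x\|/\gamma_n)$ give $\operatorname{var}(\hat\sigma_n^2)=O\{(\gamma_n^*/\gamma_n)^d\}$. These estimators are consistent if $\gamma_n/\gamma_n^*\to\infty$.

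When $d=1$, it follows that some tapers of ranges $\gamma_n$ are consistent if and only if $\gamma_n/\gamma_n^*\to\infty$.

We can also characterize the fields for which short tapers can work, without assuming (6). Let $V(\gamma)$ be the infimum of $\operatorname{var}(\hat\sigma^2)$ over all finite designs in $D$ and all tapers of range $\gamma$.

**Corollary 2.** Suppose that $D$ has nonempty interior and that $\mu$ has a density that is a nonincreasing function of $\|\omega\|$. Then $V(\gamma)=0$ for every $\gamma>0$ if and only if $C$ is not real analytic. When $d=1$, the same equivalence holds with "some $\gamma>0$" in place of "every $\gamma>0$."

### 3.4 Examples

Table 1 lists the critical range for several models. Its last column is $n(\gamma_n^*)^d$, the corresponding number of nonzero entries in a row of $T$ when the design fills the region evenly.

*Table 1. Orders of magnitude in Corollary 1*

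| Spectral density, up to a constant | $\psi(r)$ | $\gamma_n^*$ | Entries per row |
|---|---|---|---|
| $(\rho^{-2}+\lVert\omega\rVert^2)^{-\nu-d/2}$ (Matérn) | $1+\log r$ | $n^{-1/d}\log n$ | $(\log n)^d$ |
| $\exp(-\lVert\omega\rVert^\alpha)$, $0<\alpha<1$ | $r^\alpha$ | $n^{-(1-\alpha)/d}$ | $n^\alpha$ |
| $\exp\{-\lVert\omega\rVert/\log(e+\lVert\omega\rVert)\}$ | $r/(1+\log r)$ | $1/\log n$ | $n/(\log n)^d$ |
| $\exp(-\lVert\omega\rVert)$ (Cauchy) | $r$ | $1$ | $n$ |

The first row includes the fixed domain case of the example in KSN, an exponential correlation observed at equally spaced points of an interval. Their bound on $\lambda_{\max}(W)$ is of order $n^2$ there. With $\gamma$ fixed and $k$ of order $\log n$, Theorem 3 gives order $\log n$, which satisfies their condition for almost sure convergence.

For $d\le3$, parts (b) and (c) of Corollary 1 also give the threshold for estimating the Matérn parameter $\sigma^2/\rho^{2\nu}$ with $\rho$ fixed at an incorrect value. This is because convergence in probability is preserved under the equivalence of measures proved by Zhang (2004).

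In the third row, no taper has a spectral density bounded by a multiple of that of the field (Ingham 1934). The usual advice to choose a taper smoother than the field cannot be followed. Nevertheless, consistent estimation is possible with $\gamma_n\to0$.

Finally, consider independent blocks. Partition $D$ into $O(\gamma^{-d})$ sets of diameter less than $\gamma$, and let $T_{ij}$ indicate whether $s_i$ and $s_j$ lie in the same set. This $T$ has rank $O(\gamma^{-d})$. Whenever $\Gamma$ is nonsingular, Lemma 1 and (2) give variance $O\{1/(n\gamma^d)\}$, so $n\gamma_n^d\to\infty$ suffices for consistency. The last column of Table 1 is thus the price of using a stationary taper.

The contrast is greatest for the squared exponential correlation with $\gamma$ fixed. Blocks then converge at rate $n^{-1/2}$, and every stationary taper is inconsistent. This gives theoretical support to the numerical findings of Stein (2013).

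## 4. DISCUSSION

We have shown that unbiasedness does not protect the two-taper variance estimator from severe tapering on a fixed domain. When $\gamma$ is small relative to $a_C(q)$, no shape of taper does appreciably better than the sample mean square. For regular tails and well-separated designs, Wendland functions of growing degree attain the order of the shortest usable range. Our constants are far from optimal, and the upper bounds assume exact arithmetic.

One case remains open. For $d\ge2$, we have not shown inconsistency when $\gamma_n/\gamma_n^*$ is large but bounded. Similarly, we have not treated long tapers for correlation functions that are analytic but not entire. On the line, both cases follow from the identity (B.7), for which we have no analog in higher dimensions.

The results also leave aside measurement error and nonstationary tapers other than blocks. They do not address estimation of $\sigma^2/\rho^{2\nu}$ in the Matérn model when $\rho$ is fitted jointly. In that setting, the error in the fitted $\rho$ may offset the error in the fitted variance, as can happen for pairwise likelihood (Bachoc et al. 2019).

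## APPENDIX A: PROPERTIES OF POSITIVE DEFINITE MATRICES AND FUNCTIONS

Inequalities between Hermitian matrices refer to the positive semidefinite order. We write $\|\cdot\|$ for the operator norm and $*$ for the conjugate transpose. For $n\times n$ matrices, let $\tau(U)=\operatorname{tr}(U)/n$ and $\|U\|_2^2=\tau(UU^*)$.

*Schur products.* The entrywise product of positive semidefinite matrices is positive semidefinite (Horn and Johnson 1991, chap. 5). For correlation matrices it follows that
$$\lambda_{\min}(\Gamma\circ T)\ge\max\{\lambda_{\min}(\Gamma),\lambda_{\min}(T)\}. \tag{A.1}$$
A taper has a continuous spectral density, which is positive on some open set. Its matrix at distinct points is therefore nonsingular, so (1) is always defined.

*Exponentials.* If $U+U^*\le2bI$, then
$$\|e^{uU}\|\le e^{ub}\qquad(u\ge0). \tag{A.2}$$
This follows by differentiating $\|e^{uU}x\|^2$.

*Convolution roots.* Let $\phi$ be a continuous, possibly complex, positive definite function on $\mathbb R$ that vanishes outside $[-\gamma,\gamma]$. Then there is a complex $w\in L^2(\mathbb R)$, vanishing outside $[-\gamma/2,\gamma/2]$, such that
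$$\phi(x-y)=\int w(x-v)\overline{w(y-v)}\,dv \tag{A.3}$$
(Boas and Kac 1945; see also Ehm, Gneiting, and Richards 2004).

*Separated designs.* There is $\kappa\ge1$, depending only on $d$, such that if $C$ has spectral density $f$ and the design is $q$-separated with $q>0$, then
$$\lambda_{\min}(\Gamma)\ge q^{-d}\inf_{\|\omega\|\le\kappa/q}f(\omega). \tag{A.4}$$
Bounds of this type are standard (Wendland 2005, chap. 12). To obtain this form, take a smooth, even, nonzero $\chi$ with $0\le\chi\le1$, supported in the unit ball, and set $\hat\chi(x)=\int e^{i\omega'x}\chi(\omega)\,d\omega$. Then $\Gamma$ dominates the infimum in (A.4) times the matrix with entries $(\kappa/q)^d\hat\chi\{\kappa(s_i-s_j)/q\}$. Because $\hat\chi(x)=O(\|x\|^{-d-1})$, separation gives
$$\sum_{j\ne i}\big|\hat\chi\{\kappa(s_i-s_j)/q\}\big|=O(\kappa^{-d-1}).$$
Diagonal dominance yields (A.4) for large $\kappa$.

## APPENDIX B: PROOFS

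We take $\sigma^2=1$. The letter $c$ denotes positive constants that may change from line to line. Until the proof of Theorem 2, they depend only on $d$.

### Preliminary Lemmas

The first lemma reduces the problem to a unit cube.

**Lemma B.1.** Given $S$ and $\gamma$, there are disjoint closed unit cubes that together contain at least $(1+\gamma)^{-d}n$ points of $S$ and have the following property. For every correlation function, every taper of range $\gamma$, and every $x\in\mathbb R^n$,
$$x'Ax\ge\sum_jx_{(j)}'A_{(j)}x_{(j)}.$$
Here $x_{(j)}$ is the subvector for cube $j$, and $A_{(j)}$ is the matrix in (1) computed from the points of that cube alone.

*Proof.* Consider the cubes $u+(1+\gamma)j+[-1/2,1/2]^d$, $j\in\mathbb Z^d$. If $u$ is uniform on $[0,1+\gamma]^d$, then each point is covered with probability $(1+\gamma)^{-d}$. Some $u$ therefore covers at least this proportion of $S$.

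Distinct cubes are at least $\gamma$ apart, so the submatrix of $\Gamma\circ T$ for the covered points is block diagonal. The inverse of a positive definite matrix dominates the inverse of any principal submatrix, padded with zeros. Taking the entrywise product with $T$ preserves this inequality. ∎

For the next three lemmas, suppose that $S\subset[-1/2,1/2]^d$. We compare $C$ with the reference correlation function $\prod_l(1+x_l^2)^{-1}$, whose spectral density is $2^{-d}e^{-\|\omega\|_1}$. Let $P$ be its matrix on $S$, and let $X_l$ be the diagonal matrix of the $l$th coordinates of the points. Define
$$K=P\circ T,\qquad B_l=K^{-1/2}X_lK^{1/2},\qquad J_l=B_l-B_l'.$$
The matrices $B=(B_1,\dots,B_d)$ are real and commute. Also define
$$M=K^{-1/2}(\Gamma\circ T)K^{-1/2},\qquad G(x)=K^{-1/2}(xx^*\circ T)K^{-1/2}.$$
Then $G(x)\ge0$, $EG(Z)=M$, and
$$\hat\sigma^2=\tau\{M^{-1}G(Z)\}. \tag{B.1}$$

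**Lemma B.2.** For each $l$,
$$\|B_l+B_l'\|\le1+\gamma,\qquad\|J_l\|_2^2\le\gamma(2+\gamma),\qquad\|J_l\|\le1.$$
In particular, $\|B_l\|\le1+\gamma/2$.

*Proof.* We first show that for any taper $\phi$ of range $\gamma$ and any real $b$, the kernel
$$\{b-(s_l+t_l)/2\}\,\phi(s-t) \tag{B.2}$$
is positive semidefinite on the half-space $\{s:s_l\le b-\gamma/2\}$. In this formula, subscripts denote coordinates.

Let $d=1$, and allow $\phi$ to be complex. With $w$ as in (A.3), set
$$U_v(x,y)=w(x-v)\overline{w(y-v)}+\overline{w(v-x)}\,w(v-y).$$
For each $v$, this is a positive semidefinite kernel. The substitution $v\mapsto x+y-v$ exchanges its two terms. Hence $\int U_v\,dv=2\phi(x-y)$ and $\int vU_v\,dv=(x+y)\phi(x-y)$, and so
$$\{b-(x+y)/2\}\,\phi(x-y)=\tfrac12\int(b-v)\,U_v(x,y)\,dv.$$
If $x,y\le b-\gamma/2$, then the integrand vanishes for $v>b$. This proves the claim on the line.

For $d>1$, take $l=1$, let $f_\phi$ be the spectral density of $\phi$, and define
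$$\phi_\eta(x)=(2\pi)^{1-d}\int\phi(x,y)e^{-i\eta'y}\,dy,\qquad\eta\in\mathbb R^{d-1}.$$
This function is continuous, vanishes outside $[-\gamma,\gamma]$, and has the nonnegative Fourier transform $f_\phi(\cdot,\eta)$. It is therefore positive definite. We also have $\phi(x,y)=\int e^{i\eta'y}\phi_\eta(x)\,d\eta$, with absolute convergence because $f_\phi$ is integrable. Applying the result on the line to each $\phi_\eta$ and integrating proves the claim.

Now $K$ is itself the matrix of a taper of range $\gamma$. Let $h_1\le\dots\le h_n$ be the eigenvalues of
$$H=\tfrac12(B_l+B_l')=\tfrac12K^{-1/2}(X_lK+KX_l)K^{-1/2},$$
and let $x_1\le\dots\le x_n$ be the ordered diagonal entries of $X_l$. If a vector $v$ is supported on the $j$ points with the smallest $l$th coordinates, then (B.2) gives
$$\tfrac12v'(X_lK+KX_l)v\le(x_j+\gamma/2)\,v'Kv.$$
The minimax principle yields $h_j\le x_j+\gamma/2$. Reflecting the coordinate gives $h_j\ge x_j-\gamma/2$. This proves the first bound.

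Because $B_l=H+J_l/2$ is similar to $X_l$ and $J_l$ is antisymmetric, we have $\tau(X_l^2)=\tau(H^2)-\|J_l\|_2^2/4$. Therefore,
$$\|J_l\|_2^2=\frac4n\sum_j(h_j^2-x_j^2)\le\frac4n\sum_j\big(\gamma|x_j|+\gamma^2/4\big)\le\gamma(2+\gamma).$$

Finally, $(1\pm ix)/(1+x^2)=\int_0^\infty e^{\pm i\omega x}e^{-\omega}\,d\omega$ is positive definite. Thus $K\pm i(X_lK-KX_l)\ge0$, which says that $I\pm iJ_l\ge0$. ∎

We next substitute $B$ into power series, keeping transposes on the right, as in the hereditary calculus of Agler (1982). For $F(s,t)=\sum F_{\alpha\beta}s^\alpha t^\beta$, define
$$\|F\|_*=\sum|F_{\alpha\beta}|\,4^{|\alpha|+|\beta|}.$$
This norm is submultiplicative, and we use it also for functions of $s$ alone. Set
$$[F]=K^{-1/2}\big\{(F(s_i,s_j))_{ij}\circ K\big\}K^{-1/2}=\sum F_{\alpha\beta}B^\alpha(B^\beta)'. \tag{B.3}$$
Note that $[1]=I$ and $g(B)[F]=[g(s)F(s,t)]$.

**Lemma B.3.** Let $\gamma\le1$ and $\|F\|_*<\infty$, and put $h(s)=F(s,s)$. Then $\|[F]\|\le\|F\|_*$, and
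$$\|[F]-h(B)\|_2\le\sqrt{3\gamma}\,\|F\|_*,\qquad\Big|\tau([F])-\frac1n\sum_ih(s_i)\Big|\le\frac{3\gamma}2\|F\|_*.$$

*Proof.* Lemma B.2 gives $\|B_l\|\le2$, which proves the first bound, and $\|J_l\|_2\le\sqrt{3\gamma}$. Let $\Delta_\alpha=B^\alpha-(B^\alpha)'$. Replacing the factors of $B^\alpha$ by their transposes one at a time gives
$$\|\Delta_\alpha\|_2\le|\alpha|2^{|\alpha|-1}\sqrt{3\gamma}\le4^{|\alpha|}\sqrt{3\gamma}.$$
The second bound follows from $[F]-h(B)=-\sum F_{\alpha\beta}B^\alpha\Delta_\beta$.

Because $\Delta_\beta$ is antisymmetric, $\tau(B^\alpha\Delta_\beta)=\tau(\Delta_\alpha\Delta_\beta)/2$. The third bound follows from the Cauchy–Schwarz inequality, since $h(B)$ is similar to the diagonal matrix of the values $h(s_i)$. ∎

The last lemma controls the frequencies above $1/q$. Write $\mu=\mu_0+\mu_1$, where $\mu_0$ is the restriction of $\mu$ to $\{\|\omega\|\le1/q\}$. Split $\Gamma=\Gamma_0+\Gamma_1$ and $M=M_0+M_1$ accordingly. Let $\delta$ be the mass of $\mu_1$, and set $a_0=(\kappa+16)\sqrt d$.

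**Lemma B.4.** If $S$ is $q$-separated and $a_C(q)\ge a_0$, then
$$\int e^{16\|\omega\|_1}\mu_0(d\omega)\le2,\qquad\delta+\operatorname{tr}M_1\le c\min(q,1)^2.$$

*Proof.* The first bound follows from (3) and $\|\omega\|_1\le\sqrt d\|\omega\|$. If $q=0$, then $\mu_1=0$. Otherwise, (3) gives $\delta\le2e^{-a_0/q}$, and (A.1) gives
$$\operatorname{tr}M_1=\operatorname{tr}\{K^{-1}(\Gamma_1\circ T)\}\le n\delta/\lambda_{\min}(P).$$
For $q\le1$, we have $n\le cq^{-d}$, and (A.4) gives $\lambda_{\min}(P)\ge(2q)^{-d}e^{-\kappa\sqrt d/q}$. Thus $\delta+\operatorname{tr}M_1\le ce^{-16/q}\le cq^2$. For $q>1$, the design is 1-separated, so $n/\lambda_{\min}(P)\le c$, and $\delta\le1$. ∎

### Proof of Theorem 1

There is nothing to prove if $a_C(q)=0$. Otherwise, take any finite $a$ with $0<a\le a_C(q)$. A change in the unit of length multiplies $\gamma$, $q$, and $a_C(q)$ by the same factor, so we may assume that $a=a_0$. It then suffices to show that $E|\hat\sigma^2-\bar\sigma^2|\le c\gamma$.

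Both estimators are nonnegative with mean 1, so this is clear if $\gamma>1$. If $\gamma\le q$, then $T=I$ and the estimators coincide. Assume, therefore, that $q<\gamma\le1$.

Take the cubes of Lemma B.1, and let cube $j$ contain $n_j$ points. Then
$$n(\hat\sigma^2-\bar\sigma^2)=\sum_jn_j(\hat\sigma^2_{(j)}-\bar\sigma^2_{(j)})+R_1-R_2,$$
where $R_1=Z'AZ-\sum_jZ_{(j)}'A_{(j)}Z_{(j)}$ and $R_2$ is the sum of squares at the uncovered points. Both remainders are nonnegative, and each has mean $n-\sum n_j\le d\gamma n$. Hence it is enough to treat a design in $[-1/2,1/2]^d$.

Write the field as a sum $Z_0+Z_1$ of independent fields with spectral measures $\mu_0$ and $\mu_1$. We use the same symbols for their vectors of values on $S$. On the cube, $Z_0$ has the mean square Taylor expansion $Z_0(s)=\sum z_\alpha s^\alpha$. Because $8^{|\alpha|}|\omega^\alpha|/\alpha!\le e^{8\|\omega\|_1}$, Lemma B.4 gives
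$$Ez_\alpha^2=\int\frac{\omega^{2\alpha}}{(\alpha!)^2}\,\mu_0(d\omega)\le2\cdot64^{-|\alpha|}.$$
Minkowski's inequality then gives $E\|Z_0\|_*^2\le2\cdot4^d$.

Let $R(s,t)=\prod_l\{1+(s_l-t_l)^2\}$, the reciprocal of the reference correlation, and note that $\|R\|_*\le65^d$. Define
$$F(s,t)=Z_0(s)Z_0(t)R(s,t),\qquad F_0=EF-(1-\delta).$$
Then $E\|F\|_*\le c$, $\|F_0\|_*\le c$, and $F_0(s,s)=0$. Write $G=G(Z)$ and $G_0=G(Z_0)$. By (B.3), $G_0=[F]$. Taking expectations gives
$$M=I+[F_0]+\Delta,\qquad\Delta=M_1-\delta I.$$
Lemmas B.3 and B.4 show that
$$\|M\|\le c,\qquad\|[F_0]\|_2\le c\sqrt\gamma,\qquad\|\Delta\|\le c\gamma^2. \tag{B.4}$$

Substitute $M^{-1}=(I-M)^2M^{-1}+(2I-M)$ into (B.1). This gives
$$\begin{aligned}\hat\sigma^2-\bar\sigma^2={}&\tau\{(I-M)^2M^{-1}G\}+\tau\{(2I-M)(G-G_0)\}-\tau(\Delta G_0)\\&-\tau([F_0]G_0)+\{\tau(G_0)-Z_0'Z_0/n\}+(Z_0'Z_0-Z'Z)/n.\end{aligned}$$
We show that each of the six terms has expected absolute value at most $c\gamma$.

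1. The first term is nonnegative. Because $EG=M$, its mean is $\|I-M\|_2^2$, which is at most $c\gamma$ by (B.4).

2. For $i=0,1$, let $L_i=K^{-1/2}\operatorname{diag}(Z_i)T^{1/2}$. Then $G-G_0=L_0L_1'+L_1L_0'+L_1L_1'$ and $E\|L_i\|_2^2=\tau(M_i)$. The second term is bounded in absolute value by $c(2\|L_0\|_2\|L_1\|_2+\|L_1\|_2^2)$. This has mean at most $c\gamma$, because $\tau(M_0)\le c$ and $\tau(M_1)\le c\gamma^2$.

3. The third term is bounded in absolute value by $\|\Delta\|\tau(G_0)$, which has mean at most $c\gamma^2$.

4. With $h=Z_0^2$, we have
$$\tau([F_0]G_0)=\tau\big\{[F_0]([F]-h(B))\big\}+\tau\big([h(s)F_0(s,t)]\big).$$
By the Cauchy–Schwarz inequality, Lemma B.3, and (B.4), the first part is at most $c\gamma\|F\|_*$ in absolute value. The kernel in the second part vanishes when $s=t$, so Lemma B.3 bounds that part by $c\gamma\|Z_0\|_*^2$.

5. Lemma B.3 bounds the fifth term by $3\gamma\|F\|_*/2$.

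6. The last term has expected absolute value at most $2\sqrt\delta+\delta\le c\gamma$.

This proves (4). ∎

### Proof of Theorem 2

Constants may now depend on the quantities listed in the theorem. Set $\gamma_d=65^{-d}/3$ and $\theta_d=\gamma_d/a_0$. Choose a new unit of length $\ell$, equal to $\gamma/\gamma_d$ in case (a), to $\gamma/(\theta a_0)$ in case (b), and to $\gamma_0/\gamma_d$ in case (c). In every case, $\ell$ is bounded above by a constant.

In the new units, $\gamma\le\gamma_d$ in cases (a) and (c), and $\gamma=\theta a_0$ in case (b). In cases (a) and (b), we also have $a_{\tilde C}(q)\ge a_0$ for all $\tilde C\in\mathcal C$.

Apply Lemma B.1 in the new units. For the first three steps, consider one nonempty cube, center it at the origin, and let $n$ count its points. Put $N=K^{-1/2}TK^{-1/2}=[R]$.

*Step 1: a bound that is uniform over $\mathcal C$.* Let $\tilde M$ be the matrix $M$ computed from $\tilde C$. Split $\tilde\mu$ and $\tilde M$ as in Lemma B.4, except that in case (c) we take $\tilde\mu_1=0$. Writing $\omega'B=\sum_l\omega_lB_l$, we have
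$$\tilde M_0=\int e^{i\omega'B}N(e^{i\omega'B})^*\,\tilde\mu_0(d\omega).$$
Lemma B.2 and (B.3) give $\|N\|\le\{1+(2+\gamma)^2\}^d$. Because $\|J_l\|\le1$, (A.2) gives $\|e^{i\omega'B}\|\le e^{\|\omega\|_1/2}$. By Lemma B.4 in cases (a) and (b), and by assumption in case (c), it follows that
$$\|\tilde M\|\le c\quad\text{for all }\tilde C\in\mathcal C. \tag{B.5}$$

*Step 2: a lower bound on a trace.* We claim that
$$\tau(N)\ge c. \tag{B.6}$$
In cases (a) and (c), Lemma B.3 and $R(s,s)=1$ give $\tau(N)\ge1-3\gamma_d65^d/2=1/2$.

In case (b), we use the elementary identity
$$\frac{e^{\pi x}+e^{\pi y}}{1+(x-y)^2}=\int_0^\pi e^{ux}e^{(\pi-u)y}\sin u\,du. \tag{B.7}$$
Multiplying by $\phi(x-y)$ and evaluating on the design gives
$$e^{\pi X_1}K+Ke^{\pi X_1}=\int_0^\pi e^{uX_1}Te^{(\pi-u)X_1}\sin u\,du.$$
Multiply on both sides by $K^{-1/2}$ and take traces. Using (A.2) and the first bound of Lemma B.2, we obtain
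$$2e^{-\pi/2}\le2\tau(e^{\pi X_1})=\int_0^\pi\tau\big\{e^{uB_1}Ne^{(\pi-u)B_1'}\big\}\sin u\,du\le2e^{\pi(1+\gamma)/2}\tau(N).$$
Thus $\tau(N)\ge e^{-\pi(1+\gamma/2)}$, which proves (B.6).

*Step 3: one test function for all cubes.* Let $u$ be the center of the cube in the original coordinates, and put $\bar B_l=u_lI+\ell B_l$. This is the matrix $B_l$ formed from the original coordinates. Because the cube meets $D$, Lemma B.2 gives $\|\bar B_l\|\le b$, where the constant $b$ is the same for all cubes.

Still in the original units, fix a point $\omega_0$ in the support of the true spectral measure $\mu$. Let $U=\{\omega:\|\omega-\omega_0\|_1\le b^{-1}\log(3/2)\}$, so that $\mu(U)>0$. Define
$$g(s)=\mu(U)^{-1/2}\int_Ue^{i\omega's}\mu(d\omega).$$
For $\omega\in U$, we have $\|e^{i(\omega-\omega_0)'\bar B}-I\|\le1/2$. Hence
$$g(\bar B)=\mu(U)^{1/2}e^{i\omega_0'\bar B}(I+\Xi),\qquad\|\Xi\|\le1/2.$$
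The smallest singular value of $g(\bar B)$ is therefore at least $\mu(U)^{1/2}e^{-b\|\omega_0\|_1}/2$. Writing $g$ also for the vector of its values, we obtain from (B.6) that
$$g^*(K^{-1}\circ T)g=\operatorname{tr}G(g)=\operatorname{tr}\{g(\bar B)Ng(\bar B)^*\}\ge cn. \tag{B.8}$$

*Step 4: combining the cubes.* Return to the whole design. Let $A_0$ be block diagonal, with the block $K^{-1}\circ T$ for each cube and zeros for the uncovered points. It is positive semidefinite and does not depend on $\tilde C$. Lemma B.1, (B.1), and (B.5) give
$$n\hat\sigma^2(\tilde C)\ge c\,Z'A_0Z\quad\text{for all }\tilde C\in\mathcal C.$$
The cubes contain at least a fixed proportion of the points, so (B.8) gives $g^*A_0g\ge cn$.

By the Cauchy–Schwarz inequality in $L^2(\mu)$, we have $gg^*\le\Gamma$. Thus $g=\Gamma^{1/2}v$ for some $v\in\mathbb C^n$ with $\|v\|\le1$, and so $\lambda_{\max}(\Gamma^{1/2}A_0\Gamma^{1/2})\ge cn$. Diagonalizing the Gaussian quadratic form, as in (2), gives $Z'A_0Z\ge cn\zeta^2$. ∎

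### Proof of Lemma 1

We have $\lambda_{\max}(W)=g'Ag$, where $g=\Gamma^{1/2}v$ for some unit vector $v$. Then $gg'\le\Gamma$, and in particular $g_i^2\le1$ for all $i$. Write $T=T_1+T_2$, where $T_1$ retains the $r$ largest terms in the spectral decomposition of $T$. Then
$$g'Ag=\operatorname{tr}\{(\Gamma\circ T)^{-1}(gg'\circ T_1)\}+\operatorname{tr}\{(\Gamma\circ T)^{-1}(gg'\circ T_2)\}.$$
The matrix $gg'\circ T_1$ has rank at most $r$ and lies between $0$ and $\Gamma\circ T$, so the first term is at most $r$. By (A.1), the second term is at most $\operatorname{tr}(T_2)/\lambda_{\min}(\Gamma)$. ∎

### Proof of Theorem 3

Let $p=\lfloor d/2\rfloor+k+1$, and let $\mathrm B$ denote the beta function. For $0\le x\le1$, the Wendland function has the representation (see Gneiting 2002)
$$\phi_{d,k}(x)=\frac1{\mathrm B(2k,p+1)}\int_x^1u(u^2-x^2)^{k-1}(1-u)^p\,du.$$
Extending the integral to $[0,1]$ changes it by a polynomial divisible by $x^{2k}$. With $k=2m$, the coefficient of $x^k$ therefore has absolute value
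$$\binom{k-1}m\frac{\mathrm B(k,p+1)}{\mathrm B(2k,p+1)}=\binom{k-1}m\prod_{j=k}^{2k-1}\Big(1+\frac{p+1}j\Big)\le2^k(3+d/4)^k.$$
Let $f_\phi$ be the spectral density of $\phi_{d,k}(\|x\|/\gamma)$. Differentiating $k$ times at the origin along a unit vector $v$ gives
$$\int(v'\omega)^kf_\phi(\omega)\,d\omega\le k!\,(6+d/2)^k\gamma^{-k}.$$

Let $Y$ be a mean-0 Gaussian field whose covariance function is this taper. Approximate $Y$ on a ball of radius $h$ by its Taylor polynomial of degree $m-1$ at the center. Because $|e^{iu}-\sum_{j<m}(iu)^j/j!|\le|u|^m/m!$, the mean squared error at each point of the ball is at most
$$\frac{k!}{(m!)^2}(6+d/2)^k(h/\gamma)^k\le\{(12+d)h/\gamma\}^k.$$
Take $h=\gamma/\{e(12+d)\}$, so that this bound equals $e^{-k}$.

Cover $D$ by at most $c\gamma^{-d}$ such balls, and assign each design point to a ball containing it. The vector of approximations lies in a fixed subspace of dimension $r\le c\gamma^{-d}m^d$. The smallest mean squared distance from $(Y(s_1),\dots,Y(s_n))'$ to a subspace of dimension $r$ is $\sum_{i>r}t_i$. Hence
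$$\sum_{i>r}t_i\le ne^{-k}\le\lambda_{\min}(\Gamma).$$
Lemma 1 gives $\lambda_{\max}(W)\le r+1\le c(k/\gamma)^d$, and (2) gives the variance bound. ∎

### Proof of Corollary 1

We may assume that $q_0\le1$. Let $0<q\le1$ and $a=\eta q\psi(1/q)$, where $\eta>0$. The two monotonicity properties of $\psi$ give
$$a\min(r,1/q)\le\eta\,\psi\{\max(r,1)\}\qquad(r\ge0).$$
By (6) and $\psi(r)\ge\log r$, the integral of $\exp[\eta\psi\{\max(\|\omega\|,1)\}]$ with respect to $\mu$ is finite for $\eta<c_1$. It tends to 1 as $\eta\to0$, by dominated convergence. Thus $a_C(q)\ge\eta q\psi(1/q)$ for some $\eta>0$ that does not depend on $q$. With $q_n=q_0n^{-1/d}$, this gives
$$a_C(q_n)\ge\eta q_0\gamma_n^*.$$
Part (a) now follows from Theorem 1. Part (b) follows by applying Theorem 2(a) along a subsequence, with $\theta_0=\theta_d\eta q_0$. When $d=1$, we apply Theorem 2(b) instead.

For part (c), use (A.4), (6), and the fact that $\psi(tr)\le t\psi(r)$ for $t\ge1$. These give
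$$\log\{n/\lambda_{\min}(\Gamma)\}\le c+d\log(\kappa/q_n)+c_2\psi(\kappa/q_n)\le c\,\psi(n^{1/d}).$$
Theorem 3, with the smallest admissible $k$, completes the proof. ∎

### Proof of Corollary 2

Suppose that $C$ is analytic, so that $a_C(0)>0$. Apply Theorem 2 with $q=0$ and $\mathcal C=\{C\}$. For $\gamma\le\theta_da_C(0)$, and for every $\gamma$ when $d=1$, inequality (5) holds with a constant that does not depend on the design or the taper. The estimator has mean 1, so
$$V(\gamma)\ge\Pr(c\zeta^2>2)>0.$$

Now suppose that $C$ is not analytic, and write its spectral density as $f_0(\|\omega\|)$. If $\limsup_{r\to\infty}r^{-1}\log f_0(r)$ were negative, then $\mu$ would have an exponential moment. There is therefore a sequence $r_j\to\infty$ with $f_0(r_j)\ge e^{-o(r_j)}$.

Take a grid of spacing $\kappa/r_j$ in a fixed cube inside $D$. Its size $n_j$ is of exact order $r_j^d$. By (A.4) and the monotonicity of $f_0$, Theorem 3 applies with some $k_j=o(r_j)$. For every fixed $\gamma$, the resulting variance is at most $ck_j^d/(n_j\gamma^d)$, which tends to 0. Hence $V(\gamma)=0$. ∎

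## REFERENCES

Agler, J. (1982), "The Arveson Extension Theorem and Coanalytic Models," *Integral Equations and Operator Theory*, 5, 608–631.

Bachoc, F., Bevilacqua, M., and Velandia, D. (2019), "Composite Likelihood Estimation for a Gaussian Process Under Fixed Domain Asymptotics," *Journal of Multivariate Analysis*, 174, 104534.

Boas, R. P., and Kac, M. (1945), "Inequalities for Fourier Transforms of Positive Functions," *Duke Mathematical Journal*, 12, 189–206.

Du, J., Zhang, H., and Mandrekar, V. S. (2009), "Fixed-Domain Asymptotic Properties of Tapered Maximum Likelihood Estimators," *The Annals of Statistics*, 37, 3330–3361.

Ehm, W., Gneiting, T., and Richards, D. (2004), "Convolution Roots of Radial Positive Definite Functions With Compact Support," *Transactions of the American Mathematical Society*, 356, 4655–4685.

Furrer, R., Bachoc, F., and Du, J. (2016), "Asymptotic Properties of Multivariate Tapering for Estimation and Prediction," *Journal of Multivariate Analysis*, 149, 177–191.

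Furrer, R., Genton, M. G., and Nychka, D. (2006), "Covariance Tapering for Interpolation of Large Spatial Datasets," *Journal of Computational and Graphical Statistics*, 15, 502–523.

Gneiting, T. (2002), "Compactly Supported Correlation Functions," *Journal of Multivariate Analysis*, 83, 493–508.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I* (2nd ed.), Berlin: Springer-Verlag.

Horn, R., and Johnson, C. (1991), *Topics in Matrix Analysis*, Cambridge, U.K.: Cambridge University Press.

Ingham, A. E. (1934), "A Note on Fourier Transforms," *Journal of the London Mathematical Society*, 9, 29–32.

Kaufman, C. G., Schervish, M. J., and Nychka, D. W. (2008), "Covariance Tapering for Likelihood-Based Estimation in Large Spatial Data Sets," *Journal of the American Statistical Association*, 103, 1545–1555.

Lukacs, E. (1970), *Characteristic Functions* (2nd ed.), London: Griffin.

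Qaqish, A., Banerjee, S., and Li, D. (2026), "Sharp Asymptotic Theory of Maximum Likelihood Estimation for Gaussian Processes With an RBF Kernel," arXiv:2610.10080.

Shaby, B., and Ruppert, D. (2012), "Tapered Covariance: Bayesian Estimation and Asymptotics," *Journal of Computational and Graphical Statistics*, 21, 433–452.

Stein, M. L. (2013), "Statistical Properties of Covariance Tapers," *Journal of Computational and Graphical Statistics*, 22, 866–885.

Wang, D., and Loh, W.-L. (2011), "On Fixed-Domain Asymptotics and Covariance Tapering in Gaussian Random Field Models," *Electronic Journal of Statistics*, 5, 238–269.

Wendland, H. (1995), "Piecewise Polynomial, Positive Definite and Compactly Supported Radial Functions of Minimal Degree," *Advances in Computational Mathematics*, 4, 389–396.

Wendland, H. (2005), *Scattered Data Approximation*, Cambridge, U.K.: Cambridge University Press.

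Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
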